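# An Optimality Theorem for Data-Dropping Robustness: Can a Better Method Protect a Conclusion?

Claude

*Autonomous unpublished manuscript*

## Abstract

Many empirical findings can be reversed by removing a few observations. We ask whether a better statistical method could prevent this. We consider i.i.d. data, a quantity defined by smooth, exactly identified estimating equations of fixed dimension with finite second moments, and the removal of any $o(N)$ of the $N$ observations. We call a test valid if it keeps its asymptotic level on subpopulations that omit a vanishing share of the population. We find the sharp asymptotic bound on the probability that a valid test's finding survives every such removal. Wherever this bound exceeds the level of the test, the ordinary Wald test with sandwich standard errors attains it, for all effect sizes and removal budgets at once. Under slightly more than two moments, the sensitivity also transfers between methods. A randomized influential set, computed from the ordinary fit alone, moves every estimator that is root-$N$ consistent on these subpopulations by the same amount, up to sampling error and a vanishing relative error. Finally, for effects of order $N^{-1/2}$ and $O(\sqrt N)$ removals, we determine how much robustness finitely many overidentifying restrictions can add.

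## 1 Introduction

When a robustness check fails, the researcher needs to know whether to blame the method. Broderick, Giordano and Meager (2020), henceforth BGM, showed that prominent findings in economics can be overturned by dropping less than 1% of the sample. They measured this with the Maximum Influence Perturbation (MIP), the largest change that dropping a given fraction of the data can cause, and with its linear approximation, the AMIP. They ended by calling for statistical methods that would address this sensitivity. There are many candidates, including trimming, robust losses and Bayesian shrinkage.

In this paper we show that, in large samples, no such method can improve on the textbook one unless it changes the question or adds an assumption. Our setting is i.i.d. data and a smooth, exactly identified Z-estimator of fixed dimension, such as ordinary least squares (OLS) or instrumental variables (IV). A competing test may be arbitrary. We require only that it hold its level $a$ for the same estimand on subpopulations that omit a vanishing share of the population.

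Suppose that $M=\alpha N=o(N)$ points may be dropped. Under second-moment conditions, we prove that the competitor's finding survives all such removals with probability at most

$$\max\left\{a,\ \Phi\left(\sqrt N\,\frac{\Delta-\mu_\alpha}{\sigma}-z\right)\right\}+o(1).$$

Here $\Delta$ is the signal, $\sigma/\sqrt N$ is the standard error, $z=\Phi^{-1}(1-a)$, and $\mu_\alpha$ is a population version of the MIP. The first term in the maximum is what a coin flip achieves. The second is what the ordinary Wald test achieves. One test, with no tuning, is therefore the most robust for every budget.

The bound holds because selective deletion can turn a sample from the population into an exact random sample from a subpopulation, about which a valid method must be accurate. Attainment is less obvious, since the Wald test must withstand $\binom NM$ deletions chosen after seeing the data. We show that the best of them gains only $o_P(N^{-1/2})$ over the best subpopulation chosen in advance. This holds even when deletion moves the estimate by many standard errors.

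Two further results complete the picture. With $2+\delta$ moments, a single list of points drawn from the ordinary fit works against all valid methods. With finitely many overidentifying restrictions and a local effect, robustness can be improved, and the optimum is again a Wald test, though not necessarily the efficient one.

Earlier theory on data dropping mostly concerns a given estimator. Moitra and Rohatgi (2023) and Rubinstein and Hopkins (2025) certify the robustness of OLS. Azar et al. (2025) give rates for its MIP and find empirically that Huber regression is more stable. Fisher et al. (2022) and Cheng et al. (2026) study population versions of linearized sensitivity. Konrad and Kuschnig (2026) estimate the population share whose loss overturns a regression finding, for a nonvanishing share and with control adjustments held fixed. The closest lower bound over all methods is that of Iverson et al. (2026). They treat Gaussian means, allow points to be replaced, and obtain rates that are tight up to logarithms. We allow only deletion and obtain the exact asymptotic probability at each population.

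The link between deletion and subpopulations is familiar from contaminated sampling (Horowitz and Manski, 1995) and subtractive contamination (Blanc and Valiant, 2025; Vallinayagam et al., 2026). We combine it with the classical local power argument (van der Vaart, 1998, Chapter 25). The outcome differs from the robust testing theory of Huber (1965) and Rieder (1978), where the optimal test clips its score at a level that depends on the contamination budget.

Section 2 defines the comparison and gives a finite-sample example. Section 3 states the main results, Section 4 applies them, and Section 5 concludes. The appendices contain the proofs.

## 2 A benchmark for robustness

Let $x_1,\dots,x_N$ be i.i.d. from $P$, with empirical distribution $P_N$. We write $\nu f=\int f\,d\nu$, and $x_{-S}$ for the data without the indices in $S$. The parameter $\theta\in\mathbb R^D$ is defined by an estimating function $G(\theta,x)\in\mathbb R^D$, and the quantity of interest is a scalar $\phi(\theta)$.

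**Assumption 1.** On a closed ball $\Theta$ centered at $\theta_0$, the functions $\phi$ and $G(\cdot,x)$ are twice continuously differentiable. The norms of $G$ and its first two derivatives are bounded there by $F(x)$, with $PF^2<\infty$. Moreover $PG(\theta_0)=0$, the matrix $H=P\,\partial G(\theta_0)$ has rank $D$, the matrix $\Sigma=P[G(\theta_0)G(\theta_0)^T]$ is nonsingular, and $\dot\phi=\nabla\phi(\theta_0)\ne0$.

For OLS with regressors $X$ and residual $\epsilon$, the moment condition holds if $E|X|^4$ and $E|X|^2\epsilon^2$ are finite. Discrete data and misspecification are allowed.

We take $\Theta$ small enough for Lemma 1 of Appendix A. For a finite measure $\nu$, let $\theta(\nu)$ be the root of $\nu G(\theta)=0$ in $\Theta$, defined arbitrarily if there is no unique root, and put $\phi(\nu)=\phi(\theta(\nu))$. Write $\phi_0=\phi(P)$, $\hat\theta=\theta(P_N)$ and $\hat\phi=\phi(P_N)$, and let $\hat\phi_{-S}$ be the estimate refitted on $x_{-S}$. For OLS and IV, with probability tending to one, all the estimates we consider are the usual ones.

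The influence function and its sample version are

$$\psi(x)=-\dot\phi^TH^{-1}G(\theta_0,x),\qquad \hat\psi_n=-\nabla\phi(\hat\theta)^T\big(P_N\partial G(\hat\theta)\big)^{-1}G(\hat\theta,x_n).$$

Put $\sigma^2=P\psi^2$. Its sandwich estimate is $\hat\sigma^2=N^{-1}\sum_n\hat\psi_n^2$.

We study the claim "$\phi>t$", whose *signal* is $\Delta=\phi_0-t$. Throughout, $t=t_N$ and $M=M_N$ are arbitrary sequences with $1\le M=o(N)$, and $\alpha=M/N$.

**Definition 1.** Following BGM, but with decreases as the adverse direction, the MIP and AMIP are

$$\Psi_\alpha=\max_{|S|\le M}\big(\hat\phi-\hat\phi_{-S}\big),\qquad \hat\Psi_\alpha=\max_{|S|\le M}\frac1N\sum_{n\in S}\hat\psi_n .$$

### 2.1 Dropping data from the population

**Definition 2.** A *deletion rule* is a measurable function $u$ with values in $[0,1]$ and $Pu<1$. It leaves the *subpopulation* $Q_u$ given by $dQ_u=(1-u)\,dP/(1-Pu)$. Let $U_\alpha=\{u:Pu\le\alpha\}$, and define

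$$\mu_\alpha=\sup_{u\in U_\alpha}\big(\phi_0-\phi(Q_u)\big),\qquad A_\alpha(f)=\sup_{u\in U_\alpha}P[uf],\qquad \Gamma_\alpha=A_\alpha(\psi)/\sigma .$$

Thus $\mu_\alpha$ is the population MIP, and $\Gamma_\alpha$ is the population version of BGM's shape parameter.

### 2.2 Valid tests and their survival

A *test* is a sequence $T=(T_N)$ of measurable $\{0,1\}$-valued functions of a threshold $t$, a dataset of any size, and an independent random seed. The value 1 means that "$\phi>t$" is reported. The index $N$ allows a test to know how many points have been removed.

**Definition 3.** A sequence $Q_N$ is *nearby* if $Q_N=Q_{u_N}$ with $Pu_N\to0$. Equivalently, $dQ_N/dP\le1+o(1)$ uniformly. A *nearby sample* consists of $m_N$ i.i.d. draws from such a $Q_N$, where $m_N/N\to1$. A test is *valid* at level $a\in(0,1)$ if, on every nearby sample and for every $t_N\ge\phi(Q_N)$,

$$\limsup_N\ \Pr\big(T_N(t_N)=1\big)\le a .$$

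For example, a test is valid if it has level $a$ uniformly over some class containing all $Q\le 1.01P$. The *Wald test* $W$ reports the claim on a dataset of size $m$ when $\hat\phi-z\hat\sigma/\sqrt m>t$. Both estimates are computed from that dataset, and $z=\Phi^{-1}(1-a)$. For $a=1/2$ it reports the sign of $\hat\phi-t$.

**Definition 4.** Let $K_T$ be the smallest size of a set $S$ with $T_N(t;x_{-S})=0$, or infinity if there is none. The *survival probability* is $\pi(T)=\Pr(K_T>M)$.

So $\pi(T)$ is the probability that the claim is reported and passes the exact data-dropping check.

### 2.3 A finite-sample example

The simplest form of the obstruction needs no regularity conditions.

**Proposition 1.** *Let $u$ be a deletion rule and $1\le M<N$. Suppose that $T$ reports the claim with probability at most $a$ on $N-M$ i.i.d. draws from $Q_u$. Then*

$$\pi(T)\le a+\Pr\big(\mathrm{Bin}(N,Pu)\ge M\big).$$

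Consider spending on temptation goods in the Indian microcredit trial (BGM, Tables 10 and 11). The estimated effect is $-1.64$ with standard error $0.58$. Removing 41 of the 6,827 households makes it positive. Take $P$ to be the empirical distribution of these data, and $Q_u$ that of the remaining households.

Now take any method that wrongly reports a negative effect at most 5% of the time under $Q_u$, and apply it to 6,827 fresh draws from $P$. By Proposition 1 and the Chernoff bound, it reports a negative effect that survives all removals of 65 points with probability at most

$$0.05+e^{24}(41/65)^{65}<0.053 .$$

Those 65 points are less than 1% of the sample.

## 3 Optimality theory and interpretation

Proposition 1 applies only when deletion can erase the whole effect, and it does not identify a best method. We now give a sharp account.

### 3.1 The exact perturbation

**Theorem 1.** *Under Assumption 1,*

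$$\Psi_\alpha=\mu_\alpha+o_P(N^{-1/2}),\qquad \hat\Psi_\alpha=\sigma\Gamma_\alpha+o_P(N^{-1/2}),\qquad \mu_\alpha=\sigma\Gamma_\alpha+o(\alpha).$$

The proof is in Appendix A. The first statement says that the exact combinatorial maximum is deterministic up to a negligible fraction of a standard error. It requires neither a density nor a unique worst subpopulation.

### 3.2 The most robust valid test

**Theorem 2.** *Under Assumption 1, put $h_N=\sqrt N(\Delta-\mu_\alpha)/\sigma$.*

*(a) The Wald test is valid, and $\pi(W)=\Phi(h_N-z)+o(1)$.*

*(b) Every valid test $T$ satisfies $\pi(T)\le\max\{a,\pi(W)\}+o(1)$.*

The proof is in Appendix B. The term $a$ cannot be removed, because a test that ignores the data and reports the claim with probability $a$ is valid.

Since $t_N$ and $M_N$ are arbitrary, the theorem compares the distributions of the number of removals needed.

**Corollary 1.** *Under Assumption 1, every valid test satisfies*

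$$\lim_{\bar\alpha\downarrow0}\ \limsup_{N\to\infty}\ \sup_{t\in\mathbb R}\ \max_{1\le M\le\bar\alpha N}\Big[\Pr(K_T>M)-\max\{a,\Pr(K_W>M)\}\Big]\le0 .$$

There is also an analogue of the Gauss–Markov theorem, with the MIP in place of the variance.

**Corollary 2.** *Under Assumption 1, let $\tilde\phi$ be any estimator with $E\tilde\phi=\phi(Q_N)+o(N^{-1/2})$ on every nearby sample. Then*

$$E\max_{|S|\le M}\big(\tilde\phi(x)-\tilde\phi(x_{-S})\big)\ge\mu_\alpha-o(N^{-1/2}).$$

By Theorem 1, the right side equals the MIP of the Z-estimator up to $o_P(N^{-1/2})$.

When $M=O(\sqrt N)$, Theorem 1 also gives

$$h_N=\sqrt N\left(\frac\Delta\sigma-\Gamma_\alpha\right)+o(1).\tag{3.1}$$

BGM call an estimate non-robust when its signal-to-noise ratio is at most its shape parameter. They derive this rule by linearizing one estimator. By (3.1), for these budgets its population version marks the point at which no valid test does better than a coin flip.

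### 3.3 One set of points for every method

Theorem 2 does not say how to find the damaging points without knowing $P$. A small change to BGM's procedure suffices. They remove the points with the largest influence scores. We randomize that choice slightly, as in the exponential mechanism of McSherry and Talwar (2007).

**Definition 5.** Let $\tau=1/\log^2(N/M)$. The *randomized influential set* $\hat S_M$ consists of $M$ indices drawn successively without replacement, with probabilities proportional to $\exp(\hat\psi_n/\tau)$.

The scores depend on the full-sample fit, so a deterministic choice could leak information about that fit to a competing method. The randomization makes this information negligible.

**Theorem 3.** *Suppose that Assumption 1 holds and $PF^{2+\delta}<\infty$ for some $\delta>0$.*

*(a) On a suitable probability space, with probability tending to one, $x_{-\hat S_M}$ equals a sample that is conditionally i.i.d. from a random subpopulation $\hat Q$. This subpopulation omits a share $o_P(1)$ and satisfies*

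$$\phi(\hat Q)=\phi_0-\hat\Psi_\alpha+o_P(\alpha+N^{-1/2}).$$

*(b) If an estimator satisfies $\tilde\phi=\phi(Q_N)+O_P(N^{-1/2})$ on every nearby sample, then*

$$\tilde\phi(x)-\tilde\phi(x_{-\hat S_M})=(1+o_P(1))\,\hat\Psi_\alpha+O_P(N^{-1/2}).$$

*(c) Fix $\varepsilon>0$ and let $M'=\lceil(1+\varepsilon)M\rceil$. Every valid test satisfies*

$$\Pr\big(T_N(t;x_{-\hat S_{M'}})=1\big)\le\max\{a,\pi(W)\}+o(1),$$

*where $\pi(W)$ is evaluated at budget $M$. If $M=O(\sqrt N)$, one may take $\varepsilon=0$.*

The proof is in Appendix C. The estimator in (b) need not be differentiable, efficient, or known to the person choosing the points. Confidence limits within $O_P(N^{-1/2})$ of the truth also qualify. The AMIP of a single regression therefore predicts changes of sign and of significance for all these methods.

### 3.4 What can an extra assumption buy?

Now let $G$ take values in $\mathbb R^J$ with $J>D$, as in the generalized method of moments. A nearby $Q$ *satisfies the model* if $QG(\theta)=0$ for some $\theta\in\Theta$. That root is unique and defines $\phi(Q)$. A test is *valid under the model* if Definition 3 holds for nearby sequences that satisfy the model.

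There is now a family of influence functions,

$$\psi_v=v^TG(\theta_0,\cdot),\qquad v\in\mathcal V=\{v:H^Tv=-\dot\phi\}.$$

Each has its own noise $\sigma_v=(v^T\Sigma v)^{1/2}$ and shape $\Gamma_\alpha(v)=A_\alpha(\psi_v)/\sigma_v$.

**Theorem 4.** *Suppose that Assumption 1 holds, $0\le\Delta=O(N^{-1/2})$ and $M=O(\sqrt N)$. Put*

$$h_N(v)=\sqrt N\left(\frac{\Delta}{\sigma_v}-\Gamma_\alpha(v)\right),\qquad \rho_N=\max\Big\{0,\ \sup_{v\in\mathcal V}h_N(v)\Big\}.$$

*(a) Every test that is valid under the model has $\pi(T)\le\Phi(\rho_N-z)+o(1)$.*

*(b) For each bounded sequence $v_N\in\mathcal V$, there is a Wald test with influence function $\psi_{v_N}$ that is valid under the model and has survival probability $\Phi(h_N(v_N)-z)+o(1)$. If $\liminf\rho_N>0$, one of these tests attains the bound in (a).*

The proof is in Appendix D. The most robust test uses the influence function that maximizes the signal-to-noise ratio minus the shape. This choice depends on $P$, $t$ and $M$, so Theorem 4 gives an envelope and not one test for all budgets. The duality behind it resembles that of Armstrong and Kolesár (2021) for misspecified moments.

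### 3.5 Cases the theory does not cover

Apart from Proposition 1, our results are asymptotic, with fixed dimension and strong identification. A fixed removal fraction is covered only in the sense of Corollary 1. As in classical efficiency theory, validity must hold along sequences of populations, so tests that are only pointwise valid are excluded. Theorem 4 does not treat infinitely many restrictions, such as symmetry of the errors.

## 4 Examples

### 4.1 How many removals can any method withstand?

Suppose that the true effect is $h>0$ standard errors, so that $\Delta=h\sigma/\sqrt N$. Let $M^*$ be the smallest $M$ with $\Gamma_{M/N}\ge h/\sqrt N$. Then $M^*=O(\sqrt N)$ by (A.5). By Theorem 2 and (3.1), every valid test survives $M^*$ removals with probability at most $a+o(1)$. Integrating the upper quantiles of $\psi$ gives the following orders.

| Upper tail of $\psi$ | $\Gamma_\alpha$ | $M^*$ |
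|---|---|---|
| Bounded | $\alpha$ | $\sqrt N$ |
| Gaussian | $\alpha\sqrt{\log(1/\alpha)}$ | $\sqrt{N/\log N}$ |
| $P(\psi>y)\asymp y^{-p}$, $p>2$ | $\alpha^{1-1/p}$ | $N^{(p-2)/(2p-2)}$ |

With tail index 3, a multiple of $N^{1/4}$ removals defeats every valid test. A test based on trimming or a robust loss can exceed these limits only by being invalid for $\phi$ on some nearby subpopulations. That may be acceptable if one adopts its estimand, or assumes that the two estimands agree.

### 4.2 Efficiency and robustness can conflict

Suppose that the model says two measurements share the mean $\theta$. Under $P$, let their errors be independent, one standard normal and the other a random sign. Take $\Delta=h/\sqrt N$ and $M\sim c\sqrt N$, with $h>c>0$.

The efficient influence function averages the two errors. It is unbounded above, so by Theorem 4(b) its test survives with probability tending to zero. The test that uses only the second measurement has $\Gamma_\alpha=\alpha$, and survives with probability tending to $\Phi(h-c-z)$. Theorem 2 shows that no such conflict arises under exact identification.

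### 4.3 Balanced removal in randomized trials

BGM's Appendix E discusses the difficulty of defining removal that is balanced across treatment arms. Suppose that the treatment indicator $d$ has known mean $p_0$, and append the moment $d-p_0$ to an exactly identified system. Formula (D.1) below shows that, in the setting of Theorem 4, $\rho_N=0$ exactly when

$$\Delta\le\max\big\{P[u\psi]:u\in U_\alpha,\ P[u(d-p_0)]=0\big\}.$$

So against methods that exploit the known treatment share, the relevant balance is that the removed units have this same share. No pairing by outcome ranks is needed.

## 5 Conclusion

For smooth, exactly identified problems of fixed dimension, sensitivity to dropping a vanishing fraction of the data is a property of the population and the estimand. Asymptotically, no valid test withstands deletion more often than the better of the Wald test and a coin flip. A researcher who wants a more robust conclusion needs different data, a different estimand, or an additional assumption. For finitely many additional moment restrictions and local effects, Theorem 4 gives the exact value of that assumption.

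## Appendix A  The Exact Perturbation

Below, $C$ denotes a constant that does not depend on $N$. Let $\eta(\alpha)=A_\alpha(F^2)$. For every $B$ we have $\eta(\alpha)\le B^2\alpha+P[F^2;F>B]$, so $\eta(\alpha)\to0$ as $\alpha\to0$. The same truncation shows that $\max_{|S|\le M}N^{-1}\sum_{n\in S}F(x_n)^2=o_P(1)$. By Cauchy–Schwarz,

$$\sup_{u\in U_\alpha}P[uF]\le\sqrt{\alpha\eta(\alpha)},\qquad \max_{|S|\le M}\frac1N\sum_{n\in S}F(x_n)=o_P(\sqrt\alpha).\tag{A.1}$$

For a finite measure $\nu$, put $e(\nu)=|\nu G(\theta_0)|+\|\nu\,\partial G(\theta_0)-H\|+|\nu F-PF|$.

**Lemma 1.** *Let the radius $r$ of $\Theta$ satisfy $8r\|H^{-1}\|PF\le1$. If $e(\nu)$ is small enough, then $\nu G$ has a unique root in $\Theta$. For every $\theta\in\Theta$, it satisfies $|\theta(\nu)-\theta|\le C|\nu G(\theta)|$ and*

$$\big|\phi(\nu)-\phi(\theta)+\dot\phi^TH^{-1}\nu G(\theta)\big|\le C\,|\nu G(\theta)|\,\big(e(\nu)+|\theta-\theta_0|\big).\tag{A.2}$$

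*Proof.* For small $e(\nu)$, we have $\|\nu\,\partial G(\theta)-H\|\le e(\nu)+2PF\,|\theta-\theta_0|$. Hence $\theta\mapsto\theta-H^{-1}\nu G(\theta)$ is a $\tfrac12$-contraction on $\Theta$. It moves $\theta_0$ by at most $r/2$, so it maps $\Theta$ into itself. This gives the unique root and the first bound. In particular, $|\theta(\nu)-\theta_0|\le Ce(\nu)$.

On the segment from $\theta$ to $\theta(\nu)$, the derivatives $\nu\,\partial G$ and $\nabla\phi$ are therefore within $C(e(\nu)+|\theta-\theta_0|)$ of $H$ and $\dot\phi$. Integrating both along the segment gives (A.2). ∎

Roots do not change when $\nu$ is rescaled. Apply the lemma to $(1-u)P$ at $\theta_0$, and to $(1-\omega u)P$ at $\theta(Q_u)$. Uniformly in $u\in U_\alpha$ and $\omega\in[0,1]$, this gives

$$\phi(Q_u)=\phi_0-P[u\psi]+O(\alpha\eta(\alpha)),\qquad |\phi(Q_{\omega u})-\phi(Q_u)|\le C(1-\omega)P[uF].\tag{A.3}$$

Since $e(P_N)=O_P(N^{-1/2})$, the lemma also gives $\hat\theta-\theta_0=O_P(N^{-1/2})$, and hence

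$$\hat\phi=\phi_0+P_N\psi+o_P(N^{-1/2}),\qquad |\hat\psi_n-\psi(x_n)|\le O_P(N^{-1/2})\,F(x_n),\tag{A.4}$$

with the same random factor for all $n$.

The quantity $A_\alpha(\psi)$ is the integral over $(0,\alpha)$ of the positive part of the upper quantile function of $\psi$. It is thus concave and nondecreasing in $\alpha$. Since $P\psi=0$ and $\sigma>0$, there is $c_0>0$ with $P(\psi>c_0)>0$, and

$$A_{\alpha'}(\psi)-A_\alpha(\psi)\ge c_0(\alpha'-\alpha)\quad\text{for }0\le\alpha\le\alpha'\le P(\psi>c_0).\tag{A.5}$$

Let $\hat A(f)=\max_{|S|\le M}N^{-1}\sum_{n\in S}f(x_n)$.

**Lemma 2.** *We have*

$$\sup_{\theta\in\Theta,\ |v|\le1}\big|\hat A(v^TG(\theta))-A_\alpha(v^TG(\theta))\big|=o_P(N^{-1/2}).$$

*Also, $(P_N-P)G(\theta)=P_NG(\theta_0)+o_P(N^{-1/2})$ for any random $\theta=\theta_0+o_P(1)$.*

*Proof.* Let $\mathcal F$ be the class of functions $(f-q)_+$, with $f=v^TG(\theta)$ as above and $q\in[0,\infty]$. It contains zero and has envelope $F$.

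For fixed $f$ and $q<q'$,

$$P\big[(f-q)_+-(f-q')_+\big]^2\le P(f-q)_+^2-P(f-q')_+^2 .$$

The map $q\mapsto P(f-q)_+^2$ decreases continuously to zero. So $1+PF^2/\epsilon^2$ brackets of $L^2(P)$ size $\epsilon$ cover all values of $q$. Moreover, $f$ is Lipschitz in $(v,\theta)$ with constant $CF$. Taking an $\epsilon$-net of $(v,\theta)$ shows that the bracketing numbers of $\mathcal F$ are polynomial in $1/\epsilon$.

A class with finite $L^2(P)$ bracketing integral is Donsker (van der Vaart, 1998, Theorem 19.5). Hence $P_N-P$ is uniformly $O_P(N^{-1/2})$ on $\mathcal F$. Its increments are uniformly $o_P(N^{-1/2})$ over pairs whose $L^2(P)$ distance tends to zero. This gives the second claim, since $f=f_+-(-f)_+$.

For the first claim, use the formula of Rockafellar and Uryasev (2000) in the form

$$A_\alpha(f)=\min_{q\ge0}\{\alpha q+P(f-q)_+\},\qquad \hat A(f)=\min_{q\ge0}\{\alpha q+P_N(f-q)_+\}.$$

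The minima occur at the smallest $q\ge0$ with $P(f>q)\le\alpha$, and the smallest $\hat q\ge0$ with $P_N(f>\hat q)\le\alpha$. It therefore suffices to bound $(P_N-P)g$ for $g=(f-q)_+$ and $g=(f-\hat q)_+$.

In the first case, $Pg\le(\alpha PF^2)^{1/2}$. In the second, $Pg\le(\alpha P_NF^2)^{1/2}+O_P(N^{-1/2})$. In both cases $Pg^2\le B\,Pg+P[F^2;F>B]$ for every $B$. Thus $Pg^2=o_P(1)$ uniformly in $f$. Comparing $g$ with the zero function finishes the proof. ∎

**Proof of Theorem 1.** The third statement follows from (A.3). The second follows from (A.1), (A.4) and Lemma 2.

For the first, consider the convex sets

$$Z(\theta)=\{P[uG(\theta)]:u\in U_\alpha\},\qquad \hat Z(\theta)=\Big\{\frac1N\sum_ns_nG(\theta,x_n):s\in[0,1]^N,\ \sum_n s_n\le M\Big\}.$$

These are relatives of the zonoid regions of Koshevoy and Mosler (1997). Their support functions are the two quantities compared in Lemma 2. Their Hausdorff distance is therefore $o_P(N^{-1/2})$, uniformly in $\theta$.

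Let $\nu_S=N^{-1}\sum_{n\notin S}\delta_{x_n}$. By (A.1), $\max_{|S|\le M}e(\nu_S)=o_P(1)$, so Lemma 1 applies to all these measures at once. Call a random triple $(S,u,\theta)$ *matched* if $|S|\le M$, $u\in U_\alpha$, $\theta=\theta_0+o_P(1)$, and

$$\frac1N\sum_{n\in S}G(\theta,x_n)=P[uG(\theta)]+o_P(N^{-1/2}).$$

For a matched triple, Lemma 2 gives

$$\nu_SG(\theta)-P[(1-u)G(\theta)]=P_NG(\theta_0)+o_P(N^{-1/2}).$$

Suppose that $\theta$ is the root for one of the two measures on the left. Applying (A.2) to the other gives $\hat\phi_{-S}=\phi(Q_u)+P_N\psi+o_P(N^{-1/2})$. With (A.4), this becomes

$$\hat\phi-\hat\phi_{-S}=\phi_0-\phi(Q_u)+o_P(N^{-1/2}).\tag{A.6}$$

First let $S$ attain $\Psi_\alpha$, and take $\theta=\theta(\nu_S)$. The Hausdorff bound supplies a matching $u$. So (A.6) gives $\Psi_\alpha\le\mu_\alpha+o_P(N^{-1/2})$.

Conversely, let $u$ attain $\mu_\alpha$ to within $1/N$, and take $\theta=\theta(Q_u)$. Choose a point of $\hat Z(\theta)$ within $o_P(N^{-1/2})$ of $P[uG(\theta)]$. The vectors $s$ representing this point form a polytope, cut from the cube by $D+1$ linear constraints. A vertex of that polytope has at most $D+1$ fractional coordinates. Rounding these down changes the point by at most $(D+1)\max_nF(x_n)/N$, which is $o_P(N^{-1/2})$ because $PF^2<\infty$. This supplies a matching $S$, and (A.6) gives the reverse inequality. ∎

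## Appendix B  The Bound for All Valid Tests

### B.1 Deleting exactly $M$ points

**Lemma 3.** *Let $(x_n,V_n)$ be i.i.d., where $x_n\sim P$ and the "clock" $V_n$ has a continuous distribution. Put $u_s(x)=\Pr(V_n\le s\mid x_n=x)$. Let $S$ index the $M$ smallest clocks, let $s^*$ be the largest of these, and put $\beta=Pu_{s^*}$. Given $(S,s^*)$, the retained points are i.i.d. from $Q_{u_{s^*}}$. Also $E\beta\le\alpha$ and $E|\beta/\alpha-1|\le\sqrt{2/M}$.*

*Proof.* Given $S$ and its clocks, the other pairs are independent and are conditioned only on $V_n>s^*$. The variable $\beta$ is the $M$th of $N$ uniform order statistics. Its mean is $M/(N+1)$ and its variance is at most $M/N^2$. Hence $E(\beta-\alpha)^2\le2M/N^2$. ∎

**Lemma 4.** *For each deletion rule $u$, there are a random set $S$ of size $M$ and a random $\omega\in[0,1]$ such that, given $(S,\omega)$, the retained points are i.i.d. from $Q_{\omega u}$. Moreover, $\Pr(\omega<1)=\Pr(\mathrm{Bin}(N,Pu)\ge M)$. Under Assumption 1, if $u\in U_\alpha$, then*

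$$E(1-\omega)\,P[uF]\le\sqrt{2\eta(\alpha)/N}=o(N^{-1/2}).\tag{B.1}$$

*Proof.* With probability $u(x_n)$, let $V_n$ be uniform on $[0,1]$. Otherwise let it be uniform on $[1,2]$. Then $u_s=su$ for $s\le1$, while $1-u_s=(2-s)(1-u)$ for $s\ge1$. So Lemma 3 applies with $\omega=\min(s^*,1)$.

The event $\omega<1$ says that at least $M$ clocks are below 1. On that event $\beta=\omega Pu$. If $u\in U_\alpha$, it follows that $1-\omega\le|\beta/\alpha-1|$. Now use Lemma 3 and (A.1). ∎

**Proof of Proposition 1.** Survival requires that the claim be reported after deleting the set in Lemma 4. Given $\omega=1$, this has probability at most $a$. ∎

### B.2 Power on a subpopulation

Write $|y|_*=(y^T\Sigma^{-1}y)^{1/2}$. Validity also holds along subsequences, since missing terms can be filled in with $Q_N=P$ and $t_N=\phi_0$.

**Lemma 5.** *Let $T$ be valid, and let $p_N$ be its probability of reporting "$\phi>t_N$" on a nearby sample from $Q_N$. Let $0\le\rho<\infty$. Then $\limsup p_N\le\Phi(\rho-z)$ under either of the following conditions.*

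*(a) There are $\theta_N\to\theta_0$ with $\phi(\theta_N)\le t_N$ and $\limsup\sqrt N|Q_NG(\theta_N)|_*\le\rho$.*

*(b) $\limsup\sqrt N(\phi(Q_N)-t_N)/\sigma\le\rho$.*

*Proof.* (a) Pass to a subsequence along which $\sqrt NQ_NG(\theta_N)\to y$. Fix a large $B$ and put $g=G(\theta_0)1\{F\le B\}$. The densities $dQ_N/dP$ are bounded and converge to 1 in $L^1(P)$. Therefore

$$C_N:=Q_N\big[G(\theta_N)(g-Q_Ng)^T\big]\to\Sigma_B:=P[gg^T],$$

and this limit is invertible for large $B$. Define

$$\ell_N=(g-Q_Ng)^TC_N^{-1}Q_NG(\theta_N),\qquad dR_N=(1-\ell_N)\,dQ_N .$$

We have $Q_N\ell_N=0$ and $\sup|\ell_N|=O(N^{-1/2})$, so $R_N$ is a nearby sequence of distributions. By construction, $R_NG(\theta_N)=0$. Hence $\phi(R_N)\le t_N$, and under $R_N$ the test reports the claim with probability at most $a+o(1)$.

Next, $NQ_N\ell_N^2\to\kappa^2:=y^T\Sigma_B^{-1}\mathrm{Cov}_P(g)\Sigma_B^{-1}y$. The sample log likelihood ratio of $Q_N$ to $R_N$ is

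$$\Lambda=\sum_n\ell_N(x_n)+\tfrac12\sum_n\ell_N(x_n)^2+o(1).$$

It converges in law to $\mathcal N(\kappa^2/2,\kappa^2)$ under $Q_N$, and to $\mathcal N(-\kappa^2/2,\kappa^2)$ under $R_N$. For every $c$, the Neyman–Pearson inequality gives

$$p_N-e^c\Pr\nolimits_{R_N}(T_N=1)\le\Pr\nolimits_{Q_N}(\Lambda>c)-e^c\Pr\nolimits_{R_N}(\Lambda>c).$$

If $\kappa>0$, take $c=\kappa z-\kappa^2/2$ to obtain $\limsup p_N\le\Phi(\kappa-z)$. If $\kappa=0$, the two sample laws merge in total variation, and the same bound holds. Finally, $\kappa\to|y|_*\le\rho$ as $B\to\infty$.

(b) Let $b=H^{-1}\Sigma H^{-T}\dot\phi/\sigma$, so that $\dot\phi^Tb=\sigma$ and $|Hb|_*=1$. For $\rho'>\rho$, put $\theta_N=\theta(Q_N)-\rho'b/\sqrt N$. Then $\phi(\theta_N)\le t_N$ for large $N$, and $\sqrt NQ_NG(\theta_N)\to-\rho'Hb$. Apply (a) and let $\rho'\downarrow\rho$. ∎

**Random subpopulations.** We will apply Lemma 5 to samples that are conditionally i.i.d. from a random $Q_N$, with its hypotheses holding up to $o_P(1)$ errors. These errors are bounded by a deterministic $o(1)$ on events of probability tending to one. On those events, the supremum of the conditional reporting probability obeys the bound, as one sees by applying the lemma to a nearly maximizing sequence. The unconditional probability therefore obeys it too. The same reasoning makes the assumptions on $\tilde\phi$ in Corollary 2 and Theorem 3(b) uniform over any $U_{\alpha_N}$ with $\alpha_N\to0$.

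### B.3 Proofs of Theorem 2 and its corollaries

**Proof of Theorem 2(a).** Consider a nearby sample of size $m$ with empirical distribution $\nu$, and put $\theta_N=\theta(Q_N)\to\theta_0$. Since $dQ_N/dP\le2$ eventually, $F^2$ is uniformly integrable under $Q_N$. The weak law for triangular arrays gives $e(\nu)=o_P(1)$ and $\hat\sigma=\sigma+o_P(1)$. The Lindeberg–Feller theorem gives $\sqrt m\,\nu G(\theta_N)\rightsquigarrow\mathcal N(0,\Sigma)$. By (A.2) at $\theta_N$,

$$\sqrt m\,\big(\phi(\nu)-\phi(Q_N)\big)/\hat\sigma\rightsquigarrow\mathcal N(0,1),$$

which proves validity.

Now return to the sample from $P$. Uniformly over $|S|\le M$, the refitted root tends to $\theta_0$, and the removed points contribute $o_P(1)$ to $P_NF^2$. So the refitted $\hat\sigma_{-S}$ tends to $\sigma$ uniformly. By Theorem 1 and (A.4),

$$\min_{|S|\le M}\left(\hat\phi_{-S}-\frac{z\hat\sigma_{-S}}{\sqrt{N-|S|}}\right)=\phi_0-\mu_\alpha+P_N\psi-\frac{z\sigma}{\sqrt N}+o_P(N^{-1/2}).$$

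The central limit theorem, with uniform convergence of distribution functions, gives $\pi(W)=\Phi(h_N-z)+o(1)$. ∎

**Proof of Theorem 2(b).** Pass to a subsequence with $h_N\to h\in[-\infty,\infty]$. There is nothing to prove if $h=\infty$. Otherwise, choose $u\in U_\alpha$ attaining $\mu_\alpha$ to within $1/N$, and delete the set from Lemma 4. By (A.3) and (B.1),

$$\sqrt N\big(\phi(Q_{\omega u})-t\big)/\sigma=h_N+o_P(1).$$

Survival requires that the claim be reported after this deletion. Lemma 5(b), with $\rho=\max(h,0)$, gives $\limsup\pi(T)\le\max\{a,\Phi(h-z)\}$. ∎

**Proof of Corollary 1.** If the claim failed, a diagonal choice would give sequences $t_N$ and $M_N=o(N)$ that violate Theorem 2(b). ∎

**Proof of Corollary 2.** Use the same $u$ and $S$ as in the proof of Theorem 2(b). The expected maximum is at least

$$E\tilde\phi(x)-E\tilde\phi(x_{-S})=\phi_0-E\phi(Q_{\omega u})+o(N^{-1/2}).$$

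By (A.3) and (B.1), this equals $\mu_\alpha+o(N^{-1/2})$. ∎

## Appendix C  The Randomized Influential Set

**Step 1: replacing the estimated scores.** Given the data, let $\hat V_n$ be independent exponential clocks with rates $\exp(\hat\psi_n/\tau)$. By memorylessness, the indices of the $M$ smallest have the law of $\hat S_M$. Let $V_n$ instead have rates $\exp(\psi(x_n)/\tau)$, and define $S,u_s,s^*,\beta$ from these as in Lemma 3.

Choose the deterministic time $s_0$ with $Pu_{s_0}=\sqrt\alpha$. By Markov's inequality, $\Pr(s^*\ge s_0)=\Pr(\beta\ge\sqrt\alpha)\le\sqrt\alpha$.

Consider exponential clocks with rates $\lambda$ and $\lambda e^d$, both censored at $s_0$. Direct integration shows that the Kullback–Leibler divergence of the first law from the second is $(1-e^{-\lambda s_0})(e^d-1-d)$. Given the data, the divergence between the laws of $(V_n\wedge s_0)_n$ and $(\hat V_n\wedge s_0)_n$ is therefore

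$$\mathrm{KL}=\sum_nu_{s_0}(x_n)\,(e^{d_n}-1-d_n),\qquad d_n=\frac{\hat\psi_n-\psi(x_n)}{\tau}.$$

We have $\max_nF(x_n)=O_P(N^{1/(2+\delta)})$ and $1/\tau\le\log^2N$. So (A.4) gives $\max_n|d_n|=o_P(1)$. Using $e^d-1-d\le d^2$ for $|d|\le1$, we obtain

$$\mathrm{KL}\le O_P(1)\,\tau^{-2}P_N[u_{s_0}F^2]=O_P\big(\eta(\sqrt\alpha)\log^4(1/\alpha)\big)=o_P(1).$$

The last step uses Hölder's inequality, which gives $\eta(y)\le Cy^{\delta/(2+\delta)}$.

By Pinsker's inequality, the censored vectors can be coupled to agree with probability tending to one. When they agree and $s^*<s_0$, we have $\hat S_M=S$. By Lemma 3, $x_{-S}$ is conditionally i.i.d. from $\hat Q=Q_{u_{s^*}}$, which omits the share $\beta=O_P(\alpha)$.

**Step 2: the cost of randomizing.** Write $Y=-\tau\log V=\psi(x)+\tau\xi$. Here $\xi$ is standard Gumbel and independent of $x$, so $E\xi>0$ and $\Pr(\xi>y)\le e^{-y}$.

Fix $s$ with $p=Pu_s\le P(\psi>0)$. Choose a rule $u$ with $Pu=p$ that attains $A_p(\psi)$. The event $\{V\le s\}$ is the upper tail of $Y$ of probability $p$. Hence

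$$A_p(\psi)\le E[u(x)Y]\le E[Y;V\le s]\le P[u_s\psi]+\tau\int_0^p\log(1/y)\,dy .$$

Thus $0\le A_p(\psi)-P[u_s\psi]\le\tau p\log(e/p)$. At $s=s^*$ we have $p=\beta=O_P(\alpha)$, and this error is $o_P(\alpha)$.

Since $A_\alpha(\psi)$ is concave and nondecreasing in $\alpha$, Lemma 3 and (A.1) give

$$|A_\beta(\psi)-A_\alpha(\psi)|\le|\beta/\alpha-1|\,A_\alpha(\psi)=O_P(M^{-1/2})\,o(\sqrt\alpha)=o_P(N^{-1/2}).$$

Together with (A.3), these bounds yield

$$\phi(\hat Q)=\phi_0-A_\alpha(\psi)+o_P(\alpha+N^{-1/2}).\tag{C.1}$$

**Step 3: proof of Theorem 3.** Part (a) follows from Step 1, (C.1) and Theorem 1.

For (b), we have $\tilde\phi(x)=\phi_0+O_P(N^{-1/2})$. Conditioning on $\hat Q$ gives $\tilde\phi(x_{-S})=\phi(\hat Q)+O_P(N^{-1/2})$. Subtract and use (a). The $o_P(\alpha)$ term is absorbed because $c_0\alpha\le A_\alpha(\psi)=\hat\Psi_\alpha+o_P(N^{-1/2})$.

For (c), apply (C.1) with $\alpha'=M'/N$, which lies between $(1+\varepsilon)\alpha$ and $(2+\varepsilon)\alpha$. By (A.5) and Theorem 1,

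$$\phi(\hat Q)\le\phi_0-\mu_\alpha-c_0\varepsilon\alpha+o_P(\alpha+N^{-1/2})\le\phi_0-\mu_\alpha+o_P(N^{-1/2}).$$

The last step also holds for $\varepsilon=0$ if $\alpha=O(N^{-1/2})$. Now apply Lemma 5(b) along subsequences, as in the proof of Theorem 2(b). ∎

## Appendix D  Overidentified Models

Let $H^+$ be a left inverse of $H$. Lemma 1, applied to $H^+G$, shows that a nearby distribution has at most one root in $\Theta$. Lemmas 2–4 and 5(a) hold with the same proofs when $J>D$. In particular, Lemma 5(a) uses validity only at $R_N$, which satisfies the model by construction.

**Proof of Theorem 4(a).** Consider the convex set

$$\mathcal C=\{Hb-P[uG(\theta_0)]:u\in U_\alpha,\ \dot\phi^Tb\le-\Delta\}.$$

It is closed, because $U_\alpha$ is weakly compact in $L^2(P)$. By the separation theorem, its $|\cdot|_*$-distance from zero is

$$\sup_{w^T\Sigma w\le1}\ \inf_{y\in\mathcal C}w^Ty .$$

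The inner infimum is finite only if $H^Tw=-c\dot\phi$ for some $c\ge0$. It then equals $c\Delta-A_\alpha(w^TG(\theta_0))$. For $c=0$, the largest such value is zero. For $c>0$, write $w=cv$ with $v\in\mathcal V$ and $c\le1/\sigma_v$. It follows that

$$\rho_N=\sqrt N\min_{y\in\mathcal C}|y|_* .\tag{D.1}$$

The sequence $\rho_N$ is bounded, since $\sigma_v$ is bounded away from zero on $\mathcal V$.

Let $(u,b)$ attain the minimum. By (A.1) and $\alpha=O(N^{-1/2})$, we have $P[uF]=o(N^{-1/4})$. Since $H$ has rank $D$, also $|b|=o(N^{-1/4})$. Put $\theta_N=\theta_0+b-C|b|^2\dot\phi$, with $C$ large. Taylor's theorem gives $\phi(\theta_N)\le t$ and

$$P[(1-u)G(\theta_N)]=Hb-P[uG(\theta_0)]+o(N^{-1/2}).$$

Delete the set from Lemma 4. By (B.1), $\sqrt N|Q_{\omega u}G(\theta_N)|_*=\rho_N+o_P(1)$. Apply Lemma 5(a) along subsequences on which $\rho_N$ converges. ∎

**Proof of Theorem 4(b).** For $v\in\mathcal V$, define

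$$L_v=H^+-\dot\phi\,\big(v+(H^+)^T\dot\phi\big)^T/|\dot\phi|^2 .$$

Then $L_vH=I$ and $-L_v^T\dot\phi=v$. So the exactly identified system $L_vG$ has influence function $\psi_v$. For bounded $v$, Lemma 1 holds for these systems with a common radius and common constants.

Take the Wald test for $L_{v_N}G$. At a nearby distribution satisfying the model, the root of this system is the model parameter. Validity then follows as in Theorem 2(a), along subsequences on which $v_N$ converges.

By (A.1), $\max_{|S|\le M}e(\nu_S)=o_P(N^{-1/4})$. Applying (A.2) at $\theta_0$, and then Lemma 2, gives

$$\min_{|S|\le M}\hat\phi_{-S}=\phi_0+P_N\psi_{v_N}-A_\alpha(\psi_{v_N})+o_P(N^{-1/2}).$$

The refitted noise estimates equal $\sigma_{v_N}+o_P(1)$ uniformly in $S$. The central limit theorem now gives the stated survival probability.

Finally, suppose that $\liminf\rho_N>0$, and choose $v_N$ with $h_N(v_N)\ge\rho_N-1/N$. Since $h_N(v_N)\le\sqrt N\Delta/\sigma_{v_N}$, the sequence $\sigma_{v_N}$ is bounded. Hence $v_N$ is bounded, and its Wald test attains the bound. ∎
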